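\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}

\title{Minimum Entropy Phasing with $k$ Heterozygous Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\maketitle

\begin{abstract}
We consider the problem of resolving genotypes, each with at most $k$ heterozygous sites, into pairs of haplotypes whose frequencies have minimum entropy. We give a deterministic algorithm with an additive error of $k/2+3$ bits, running in time polynomial in $2^k$ and the input size. Assuming the Unique Games Conjecture, we prove that an additive error of $k/2-12$ bits is NP-hard to achieve, for every fixed $k\ge 25$. The exact problem is polynomial for $k\le 2$ and NP-hard for $k\ge 3$. The argument for $k\le 2$ also finds minimum entropy orientations of bipartite graphs.
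\end{abstract}

{\noindent {\bf Keywords:} Approximation algorithm; Entropy; Haplotype phasing; Hypercube; Unique games}

\section{Introduction}

A {\em haplotype} is a word in $\{0,1\}^d$, that is, a vertex of the $d$-dimensional hypercube. A {\em genotype} is a word in $\{0,1,*\}^d$, which we identify with a face of the hypercube. The positions holding a `$*$' are its {\em heterozygous sites}. A pair $\{h,h'\}$ of haplotypes {\em resolves} a genotype if $h$ and $h'$ are antipodal vertices of that face: they differ at each heterozygous site and agree with the genotype elsewhere. (If there is no such site, then $h=h'$.) A {\em phasing} of a list of $m$ genotypes, repetitions allowed, chooses a resolving pair for each member of the list. Its {\em haplotype distribution} $p$ gives the frequency of each word among the $2m$ chosen haplotypes.

The {\em minimum entropy phasing} problem asks for a phasing that minimizes
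$$
H(p):=-\sum_h p_h\log p_h ,
$$
logarithms being in base $2$. We write MINEP($k$) for the case where each genotype has at most $k$ heterozygous sites, and $\OPT$ for the optimum.

Entropy minimization was proposed for haplotype inference by Halperin and Karp~\cite{HK05}, as a form of likelihood maximization, and it underlies the phasing method of Gusev, M\u{a}ndoiu, and Pa\c{s}aniuc~\cite{GMP08}. Its approximability is best understood for {\em partial haplotypes}, where a `$*$' is a missing value and a single vertex is chosen from each face. This is a minimum entropy set cover problem. The greedy algorithm solves that problem up to an additive constant~\cite{HK05}, and Cardinal, Fiorini, and Joret~\cite{CFJ-tight} showed that the constant is $\log e$ and that no smaller one is achievable unless P${}={}$NP.

When each word has a single missing value, the faces are edges, and choosing a vertex from each amounts to orienting a subgraph of the hypercube. This application motivated the {\em minimum entropy orientation} problem of Cardinal, Fiorini, and Joret~\cite{CFJ-orient}, in which the entropy of the in-degree distribution is minimized. They proved it NP-hard on planar graphs, and showed that directing each edge to an endpoint of larger degree loses at most one bit. Bonchi\c{s} and Istrate~\cite{BI12} carried this rule over to set cover.

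In phasing, a genotype is served by two haplotypes at once, and the analysis of the greedy algorithm no longer gives an additive constant. The degree argument of~\cite{CFJ-orient} does extend, with an error of $k-1$ bits (see Section~\ref{sec-approx}). We know of no better published guarantee in terms of $k$, and of no published result excluding an error independent of $k$, such as the one available for partial haplotypes.

We show that, under the Unique Games Conjecture, the best possible error is half a bit per heterozygous site, up to an absolute additive constant. In Section~\ref{sec-hardness} we prove from the conjecture that an error of $k/2-12$ bits is NP-hard to achieve, for every fixed $k\ge25$. A proof of the conjecture, in exactly the form we use, is given in a recent preprint~\cite{OAI26}; granting that proof, our result is unconditional. In Section~\ref{sec-approx} we achieve an error of $k/2+3$ bits in time polynomial in $2^k$ and the input size. We also show that the exact problem is polynomial for $k\le2$ and NP-hard for $k\ge3$, and that minimum entropy orientation is polynomial on bipartite graphs. In particular, the haplotyping application of~\cite{CFJ-orient} can be solved exactly.

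A related problem is {\em pure parsimony haplotyping}, where the number of distinct haplotypes is minimized. Lancia, Pinotti, and Rizzi~\cite{LPR04} gave a $2^{k-1}$-approximation for it and proved it APX-hard for $k=3$. For $k=2$ it is polynomial~\cite{CIKT05,LR06}, and our exact algorithm rests on the same bipartite structure. The two objectives differ in that rare genotypes hardly affect the entropy, whereas they may account for most of the distinct haplotypes.

\section{Hardness}
\label{sec-hardness}

Both main proofs use the non-negativity of relative entropy in the following form. If a phasing with distribution $p$ resolves each genotype $g$ by $\{h_g,h'_g\}$, and $r\ge0$ satisfies $\sum_h r_h\le1$, then
\begin{equation}
\label{eq-gibbs}
H(p)\le-\frac1m\sum_g\log\sqrt{r_{h_g}r_{h'_g}},\qquad\text{with equality for } r=p .
\end{equation}

By the {\em Unique Games Conjecture}~\cite{Khot02} we mean the following statement. For every $\epsilon\in(0,1/2)$ there is an $s$ such that, given a simple bipartite graph $(U\cup V,E)$ and a vector $c_e\in\mathbb{F}_2^s$ for each edge $e$, it is NP-hard to distinguish two cases: some $\sigma:U\cup V\to\mathbb{F}_2^s$ satisfies $\sigma(v)=\sigma(u)+c_{uv}$ on at least a $1-\epsilon$ fraction of the edges, or every $\sigma$ does so on at most an $\epsilon$ fraction. The restriction to translations goes back to~\cite{KKMO07}, and the statement as given follows from Theorem~1.1 of~\cite{OAI26}.

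\begin{theorem}
\label{th-hard}
Assume the Unique Games Conjecture. For every fixed $k\ge25$, it is NP-hard to approximate MINEP($k$) within an additive error of $k/2-12$ bits.
\end{theorem}

The difficulty is that a genotype cannot offer an arbitrary list of alternatives. It offers all the antipodal pairs of a face, and we can afford to waste only a constant number of its $k$ sites. We spend one site on an edge of the game (Lemma~\ref{lem-game}). The other
$$
\ell:=k-1
$$
sites carry a long code test (Lemma~\ref{lem-test}), which is placed on the faces of a hypercube by a pseudorandom coloring (Lemma~\ref{lem-model}). Lemma~\ref{lem-antipodal} shows that a phasing gains only a constant number of bits from the geometry of that hypercube.

A {\em cube game} is a nonempty set of edges $tb$ of a hypercube, where the {\em tops} $t$ lie in one layer and the {\em bottoms} $b$ in the layer below, together with an involution $\pi_{tb}$ of $[R]:=\{1,\dots,R\}$ for each edge. A labeling $\lambda$ of the vertices {\em satisfies} $tb$ if $\pi_{tb}(\lambda(t))=\lambda(b)$. A top is {\em bad} if one of its edges is not satisfied. Random edges are drawn uniformly. The next construction is in the spirit of Feige's multi-prover system~\cite{Feige98}.

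\begin{lemma}
\label{lem-game}
Assume the Unique Games Conjecture. For every $\delta\in(0,1)$ there is an $R$ for which it is NP-hard to distinguish the following cube games.
\begin{itemize}
\item[] {\sc Yes}: for some labeling, the top of a random edge is bad with probability at most $\delta$.
\item[] {\sc No}: every labeling satisfies at most a $\delta$ fraction of the edges.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n:=\lceil2/\delta\rceil$, and take a unique game with $\epsilon:=\delta/n^2$. Consider a tuple of edges $e_{ij}=u_{ij}v_{ij}$, one for each pair $1\le i<j\le n$. Its $i$th {\em share} consists of the index $i$, the list $(u_{ij})_{j>i}$, and the list $(v_{ji})_{j<i}$. The hypercube has one coordinate for each possible share. Every tuple gives a top $t$, the set of its $n$ shares, from which the tuple can be recovered. We join $t$ to the $n$ bottoms $t-i$ obtained by deleting one share. A label is a tuple of vectors of $\mathbb{F}_2^s$ indexed by the pairs $i<j$. The involution between $t$ and $t-i$ adds $c_{e_{ij}}$ to the entry $ij$ for every $j>i$, and leaves the other entries unchanged. All this has polynomial size.

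Suppose $\sigma$ satisfies a $1-\epsilon$ fraction of $E$. Give the entry $jl$ of $\lambda(t)$ the value $\sigma(u_{jl})$. Give the entry $jl$ of $\lambda(t-i)$ the value $\sigma(u_{jl})$ if $j\ne i$, and $\sigma(v_{jl})$ if $j=i$. This uses only shares present in $t-i$. A top can be bad only if $\sigma$ violates one of its edges $e_{ij}$, which has probability at most $n^2\epsilon=\delta$.

Suppose now that no $\sigma$ satisfies more than an $\epsilon$ fraction of $E$. If $\lambda$ satisfies the edges from $t$ to both $t-i$ and $t-j$, where $i<j$, then
$$
\lambda(t-i)_{ij}=\lambda(t-j)_{ij}+c_{e_{ij}} .
$$
Once the other members of the tuple are fixed, $t-i$ depends only on $v_{ij}$ and $t-j$ only on $u_{ij}$. So this event has probability at most $\epsilon$. Every integer $a\ge0$ is at most $1+\binom a2$, so a random top has on average at most $1+\binom n2\epsilon\le\delta n$ satisfied edges.
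\end{proof}

We turn to the test. Let $\bar S:=[\ell]\setminus S$, let $\J$ be the family of subsets of $[\ell-1]$, and let $q:=|\J|=2^{k-2}$. A {\em pattern} is a family $(\alpha_S)_{S\subseteq[\ell]}$ of words in $\Sigma:=\{0,1\}^R$. For a permutation $\pi$ of $[R]$ we define a distribution $D_\pi$ on patterns. Independently for each $a\in[R]$, the $q$ pairs of bits $(\alpha_S(a),\alpha_{\bar S}(\pi(a)))$, $S\in\J$, are generated as follows.
\begin{enumerate}
\item Set one pair, chosen uniformly, to $(1,1)$.
\item Let $Z_a:=1$ with probability $4/(q+3)$, and $Z_a:=0$ otherwise. If $Z_a=0$, set the other pairs to $(0,0)$. If $Z_a=1$, set each of them to $(0,1)$ or $(1,0)$ by a fair coin.
\item Change each $0$ into a $1$, independently, with probability $1/q$.
\end{enumerate}
Before step~3, each bit equals $1$ with probability $p_0:=\frac{3q+1}{q(q+3)}\le3/q$. Hence all words $\alpha_S$ have the same law $\nu$, which has full support and does not depend on $\pi$. Under $\nu$ the bits are independent, with a common mean at most $4/q$.

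The probability in step~2 is chosen so that, before step~3, the covariance of the two bits of a pair given $Z_a$ has mean zero:
\begin{equation}
\label{eq-cov}
\frac{q-1}{q+3}\cdot\frac{q-1}{q^2}\;-\;\frac4{q+3}\cdot\frac{(q-1)^2}{4q^2}=0 .
\end{equation}
Write $Z:=(Z_a)_{a\in[R]}$. The next proof uses the replacement method of~\cite{MOO10}; see~\cite{AM09} for the use of matching second moments in hardness proofs.

\begin{lemma}
\label{lem-test}
For every $\gamma>0$ there is an integer $\kappa\ge1$, depending only on $q$ and $\gamma$, with the following property. One can assign to each $F:\Sigma\to[0,1]$ a set $\Lambda(F)\subseteq[R]$ of size at most $\kappa$ so that, under $D_\pi$ and for all $S\in\J$,
$$
\pi(\Lambda(F))\cap\Lambda(G)=\emptyset\quad\Longrightarrow\quad \E\big|\Cov\big(F(\alpha_S),G(\alpha_{\bar S})\mid Z\big)\big|\le\gamma .
$$
\end{lemma}

\begin{proof}
Let $\rho\in(0,1)$ be the correlation between the values of a bit before and after step~3. Let $F^\circ(y)$ be the mean of $F$ on the result of applying step~3 to $y$. If $\hat F(I)$, $I\subseteq[R]$, are the Fourier coefficients of $F$ with respect to $\nu$, then $F^\circ=\sum_I\rho^{|I|}\hat F(I)\chi_I$, where $(\chi_I)$ is the orthonormal product basis of the $p_0$-biased cube. Put
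$$
\Inf_a(F):=\sum_{I\ni a}\rho^{|I|}\hat F(I)^2,\qquad \Delta_aF:=\sum_{I\ni a}\rho^{|I|}\hat F(I)\chi_I .
$$
Then $\Inf_a(F)\le1$ and $\sum_a\Inf_a(F)\le1/(1-\rho)$. Also, $F^\circ-\Delta_aF$ is the average of $F^\circ$ over coordinate $a$, so $|\Delta_aF|\le1$.

By hypercontractivity on the biased cube~\cite[Chapter~10]{OD14}, there is an $\eta\in(0,1]$, depending only on $p_0$ and $\rho$, such that the map $\chi_I\mapsto\rho^{|I|/2}\chi_I$ is a contraction from $L^2$ to $L^{2+\eta}$. Therefore
\begin{equation}
\label{eq-third}
\E|\Delta_aF|^3\le\E|\Delta_aF|^{2+\eta}\le\Inf_a(F)^{1+\eta/2}.
\end{equation}
Choose $\tau>0$ with $40\tau^{\eta/6}/(1-\rho)\le\gamma^2$, and let $\Lambda(F):=\{a:\Inf_a(F)>\tau\}$. This set has at most $1/(\tau(1-\rho))$ elements. After renaming the coordinates of $G$ we may take $\pi$ to be the identity, so that $\min\{\Inf_a(F),\Inf_a(G)\}\le\tau$ for all $a$.

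The conditional covariance is $X-Y$, where $X:=\E[F(\alpha_S)G(\alpha_{\bar S})\mid Z]$ and $Y:=\E[F(\alpha_S)\mid Z]\,\E[G(\alpha_{\bar S})\mid Z]$. Each of $\E X^2$, $\E XY$, $\E Y^2$ has the form
$$
\E\,F^\circ(y_1)\,G^\circ(y_2)\,F^\circ(y_3)\,G^\circ(y_4),
$$
with independent columns $(y_1(a),\dots,y_4(a))$. To draw a column, draw $Z_a$ and then two conditionally independent pairs of bits. For a factor $X$, the pair has the law of steps~1 and~2 given $Z_a$. For a factor $Y$, its law is the product of the two marginals of that law. By~\eqref{eq-cov}, the three column distributions agree on every two of the four bits.

Pass from one of these distributions to another, one column at a time. Each word $y_j$ remains $p_0$-biased throughout. When changing column $a$, write $F^\circ=(F^\circ-\Delta_aF)+\Delta_aF$, do the same for $G^\circ$, and expand the product. A term with at most two factors $\Delta_a$ depends on at most two bits of the column, so its mean does not change. Each of the five other terms contains three factors $\Delta_a$, among them both $\Delta_aF$ and $\Delta_aG$, and its fourth factor is at most $1$ in absolute value. By H\"older's inequality and~\eqref{eq-third}, its mean has absolute value at most $\tau^{\eta/6}\max\{\Inf_a(F),\Inf_a(G)\}$, before and after the change.

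Summing over $a$, the three expectations differ pairwise by at most $20\tau^{\eta/6}/(1-\rho)$. Hence $\E(X-Y)^2\le\gamma^2$.
\end{proof}

Next we realize patterns on the faces of $\{0,1\}^L$. A {\em frame} is a point $x\in\{0,1\}^L$ together with indices $i_1,\dots,i_\ell\in[L]$. Its {\em corners} are the points
$$
x_S:=x+\sum_{j\in S}\unit_{i_j}\pmod 2,\qquad S\subseteq[\ell],
$$
where $\unit_i$ is the $i$th unit vector. The frame is {\em proper} if its indices are distinct, in which case its corners form a face. Replacing $x$ by a corner $x_S$ is called {\em rebasing}; it preserves the uniform distribution on frames.

Given a coloring $\varphi:\{0,1\}^L\to\Sigma$ and a distribution $D$ on patterns, give each proper frame the weight
$$
D\big((\varphi(x_S))_S\big)\Big/\prod_S\nu(\varphi(x_S)),
$$
and each other frame the weight $0$. Weights are at most $W:=(\min_\alpha\nu(\alpha))^{-2^\ell}$. A {\em $D$-frame} is a frame drawn with probability proportional to its weight.

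The following lemma says that, for a suitable $\varphi$, a function evaluated at one corner cannot exploit the colors of the other corners. It is a dense model theorem in the sense of Green and Tao~\cite{GT08}, and we prove it by the duality argument of~\cite{Gowers10,RTTV08}. Distances between distributions are in total variation, and $\langle u,v\rangle:=\E_xu(x)v(x)$ with $x$ uniform.

\begin{lemma}
\label{lem-model}
Fix $\ell$, $\Sigma$, $\nu$, an integer $K\ge1$, and $\gamma>0$. There exist $L$ and $\varphi$ such that:
\begin{itemize}
\item[(i)] The color of a uniform point has a law within $\gamma$ of $\nu$, and for every $D$ the average weight of a frame is at least $1/2$.
\item[(ii)] Each $f:\{0,1\}^L\to[K]$ has a {\em model}, that is, a family of distributions $\tilde f(x,\alpha)$ on $[K]$ indexed by $\{0,1\}^L\times\Sigma$, such that the following holds. For every $D$ and all functions $f_S:\{0,1\}^L\to[K]$, $S\subseteq[\ell]$, the law of $(f_S(x_S))_S$ on a $D$-frame is within $\gamma$ of the output law of this {\em ideal experiment}: draw a uniform frame and an independent pattern from $D$, then sample independently from each $\tilde f_S(x_S,\alpha_S)$.
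\end{itemize}
\end{lemma}

\begin{proof}
A {\em dual function of order $n$} is a function
$$
\psi(x)=\E_{i_1,\dots,i_n\in[L]}\prod_{\emptyset\ne S\subseteq[n]}\psi_S(x_S),\qquad\text{where }|\psi_S|\le1 .
$$
The constant $1$ is dual, and so is the negative of a dual function. A dual function of order $n$ also has every larger order, and a product of dual functions of orders $n$ and $n'$ is dual of order $n+n'$. Let $\|u\|_{(n)}$ be the maximum of $\langle u,\psi\rangle$ over dual functions of order $n$, and put $\beta_\alpha:=\one[\varphi=\alpha]/\nu(\alpha)-1$.

We first show that, for all $n\ge1$ and $\theta\in(0,1)$ and all large $L$, some $\varphi$ satisfies
\begin{equation}
\label{eq-uniform}
\|\beta_\alpha\|_{(n)}\le\theta\qquad\text{for all }\alpha\in\Sigma .
\end{equation}
In $\langle\beta_\alpha,\psi\rangle$, change variables to $y:=x_{[n]}$. For fixed $y$, the factor $\psi_S(x_S)$ does not depend on the indices $i_j$ with $j\in S$. Applying the Cauchy--Schwarz inequality once for each index therefore removes all these factors, and gives the usual box norm bound
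$$
\|\beta_\alpha\|_{(n)}^{2^n}\le\E_y\,\E_{i^0,i^1\in[L]^n}\prod_{\omega\in\{0,1\}^n}\beta_\alpha\Big(y+\sum_{j=1}^n\unit_{i_j^{\omega_j}}\Big).
$$
Draw the colors independently from $\nu$. When the $2n$ indices are distinct, so are the $2^n$ points, and the product has mean zero. The right side thus has mean $O(1/L)$, and~\eqref{eq-uniform} follows from Markov's inequality.

We now construct the models, to an accuracy $\zeta>0$. Fix $f$ and $\alpha$, and let $u_c:=\one[\varphi=\alpha,\,f=c]/\nu(\alpha)$ for $c\in[K]$. We claim that there are functions $v_c\ge0$ with $\sum_cv_c=1$ and
\begin{equation}
\label{eq-model}
\sum_c\|u_c-v_c\|_{(\ell)}\le\zeta .
\end{equation}
By the minimax theorem, it suffices to find such functions with $\sum_c\langle u_c-v_c,\psi_c\rangle\le\zeta$ for any given $\psi_1,\dots,\psi_K$ in the convex hull of the dual functions of order $\ell$. At each point, put all the mass of $(v_c)$ on an index maximizing $\psi_c$. Since $u_c\ge0$ and $\sum_cu_c=1+\beta_\alpha$, the sum is then at most $\langle\beta_\alpha,\max_c\psi_c\rangle$.

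Approximate the maximum on $[-1,1]^K$ within $\zeta/6$ by a polynomial, which depends only on $K$ and $\zeta$. Since $\E|\beta_\alpha|\le3$ by~\eqref{eq-uniform}, this changes the inner product by at most $\zeta/2$. Each monomial in the $\psi_c$ is a convex combination of dual functions of order $n$, where $n$ is $\ell$ times the degree of the polynomial. So~\eqref{eq-uniform} bounds what remains by $\zeta/2$, if $\theta$ is small in terms of $K$ and $\zeta$. This proves~\eqref{eq-model}. We let $\tilde f(x,\alpha)$ give probability $v_c(x)$ to $c$.

Finally, fix a pattern $(\alpha_S)$ and values $(c_S)$, and let $u^S,v^S$ be the functions attached to $f_S$, $\alpha_S$ and $c_S$. Exchanging one factor at a time, and rebasing at the corner concerned, we get for a uniform frame
$$
\Big|\E\prod_Su^S(x_S)-\E\prod_Sv^S(x_S)\Big|\le2^\ell W\zeta .
$$
Discarding the improper frames changes the first expectation by at most $W\ell^2/L$. Now average over patterns drawn from $D$. The first expectation becomes the mean of the weight times the indicator that $f_S(x_S)=c_S$ for all $S$. The second becomes the probability of $(c_S)$ in the ideal experiment. There are only $K^{2^\ell}$ families $(c_S)$, so for small $\zeta$ and large $L$ the average weight is close to $1$ and (ii) holds. The assertion on the law of a color follows from~\eqref{eq-uniform} with the dual functions $\pm1$, on taking $\theta\le\gamma$.
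\end{proof}

The last lemma is an inequality on antipodal pairs whose constant depends neither on $L$ nor on $\ell$. It uses intermediate points that separate the two members of a pair, much as an auxiliary variable does in Ozarow's bound for multiple descriptions~\cite{Oz80}.

\begin{lemma}
\label{lem-antipodal}
For all positive functions $f,f'$ on $\{0,1\}^L$, a uniform frame satisfies
$$
\E\log\Big(2^{-\ell}\sum_{S\subseteq[\ell]}f(x_S)f'(x_{\bar S})\Big)\le\log\E f+\log\E f'+5 .
$$
\end{lemma}

\begin{proof}
We may assume $\E f=\E f'=1$. Let $N$ be the expression inside the logarithm on the left, and let $P$ be the uniform distribution on frames. Under $P$, the points $z_a:=x_{[a]}$, $0\le a\le\ell$, form a stationary simple random walk. Its transition operator $T$ is self-adjoint. Let $Q$ be the measure with density $f(z_0)f'(z_\ell)/N$ with respect to $P$.

Averaging this density over the $2^\ell$ rebasings gives $1$. So $P$ and $Q$ give the same integral to every function invariant under rebasing. In particular, $Q$ is a probability measure, $\E_Q\log N=\E_P\log N$, and a random corner is uniformly distributed under $Q$. Let $\theta_a$ be the density of $z_a$ under $Q$ with respect to the uniform distribution, and let $w_a:=2^{-\ell}\binom\ell a$. Since $Q$ is invariant under permutations of the indices, $x_S$ has the law of $z_{|S|}$, whence
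\begin{equation}
\label{eq-mixture}
\sum_{a=0}^\ell w_a\theta_a=1\qquad\text{at every point.}
\end{equation}

For $a\le b$, the Markov property gives
\begin{align*}
\langle\theta_a,T^{b-a}\theta_b\rangle
&=\E_P\Big[\frac{f(z_0)}{T^af(z_a)}\,\theta_a(z_a)\,\theta_b(z_b)\,\frac{f'(z_\ell)}{T^{\ell-b}f'(z_b)}\Big]\\
&=\E_Q\Big[N\cdot\frac{\theta_a(z_a)}{T^af(z_a)}\cdot\frac{\theta_b(z_b)}{T^{\ell-b}f'(z_b)}\Big].
\end{align*}
Take logarithms and apply Jensen's inequality. The two fractions contribute relative entropies between probability densities, which are non-negative. Thus $\langle\theta_a,T^{b-a}\theta_b\rangle\ge2^{\E_P\log N}$. With $c:=\lfloor\ell/2\rfloor$, multiply by $w_aw_b$ and sum over $a\le c\le b$ to obtain
$$
\tfrac14\,2^{\E_P\log N}\le\langle u,u'\rangle,\qquad u:=\sum_{a\le c}T^{c-a}(w_a\theta_a),\quad u':=\sum_{b\ge c}T^{b-c}(w_b\theta_b).
$$

We now use the maximal inequality of Stein and Rota~\cite{Stein61,Rota62}, which states that $\|\sup_nT^{2n}u\|_2\le2\|u\|_2$ for $u\ge0$. (Along the infinite stationary walk, $T^nu(z_n)$ is a reverse martingale, and its conditional mean given $z_0$ is $T^{2n}u(z_0)$; apply Doob's inequality.) Using it for $u$ and for $Tu$ gives $\|\sup_nT^nu\|_2\le\sqrt8\,\|u\|_2$. By~\eqref{eq-mixture},
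$$
\|u\|_2^2=\sum_{a\le c}\langle w_a\theta_a,T^{c-a}u\rangle\le\E\sup_nT^nu\le\sqrt8\,\|u\|_2 .
$$
Hence $\|u\|_2\le\sqrt8$, and likewise $\|u'\|_2\le\sqrt8$. It follows that $2^{\E_P\log N}\le32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-hard}]
The constants are chosen in the following order, and all depend only on $k$. Let $M:=50q$, and take $\kappa$ from Lemma~\ref{lem-test} with $\gamma_1:=1/(40M^2)$. Take $R$ from Lemma~\ref{lem-game} with $\delta:=\gamma_1/\kappa^2$. This fixes $\Sigma$, $\nu$ and $W$. Let $K:=1+\lceil2^{\ell+1}W\rceil$, and take $L$ and $\varphi$ from Lemma~\ref{lem-model} with $\gamma_2:=1/(10Kq)$.

Given a cube game, we append $L$ coordinates to its hypercube. To generate a genotype, draw a random edge $tb$ and a $D_{\pi_{tb}}$-frame, and output the face
$$
\{t,b\}\times\{x_S:S\subseteq[\ell]\}.
$$
It has $k$ heterozygous sites, and its resolving pairs are $\{(t,x_S),(b,x_{\bar S})\}$ for $S\subseteq[\ell]$. The probabilities of the frames belong to a fixed finite set of rationals. We can therefore write down, in polynomial time, a list of genotypes whose uniformly random member has exactly this distribution.

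Let $\mu(w)$ be the probability that the vertex $w$ is an endpoint of the random edge. Then $r(w,x):=\mu(w)2^{-L-1}$ is a probability distribution on haplotypes. For this $r$, the right side of~\eqref{eq-gibbs} is the same for all phasings, namely
$$
B:=L+1-\tfrac12\E\log\big(\mu(t)\mu(b)\big).
$$

\begin{claim}
\label{claim-yes}
In the {\sc Yes} case, $\OPT\le B-\log q+\log5$.
\end{claim}

\begin{proof}
Let $\lambda$ be the given labeling. Call $(w,x)$ {\em selected} if $\varphi(x)$ has a $1$ in position $\lambda(w)$, or if $w$ is a bad top. The selected haplotypes have $r$-measure at most $4/q+\gamma_2+\delta\le5/q$.

Consider a genotype of the list, and let $a:=\pi_{tb}(\lambda(b))$. The colors of its corners form a pattern in the support of $D_{\pi_{tb}}$. By step~1 of the test, there is an $S$ such that $\varphi(x_S)$ has a $1$ in position $a$ and $\varphi(x_{\bar S})$ has a $1$ in position $\lambda(b)$. Either $a=\lambda(t)$ or $t$ is bad, so both $(t,x_S)$ and $(b,x_{\bar S})$ are selected. Resolve every genotype by such a pair, and apply~\eqref{eq-gibbs} to $r$ conditioned on the selected haplotypes.
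\end{proof}

\begin{claim}
\label{claim-no}
In the {\sc No} case, $\OPT\ge B-\frac12\log q-8.5$.
\end{claim}

\begin{proof}
Let $p$ be the distribution of any phasing, and put
$$
f_w(x):=1+\lfloor p(w,x)/r(w,x)\rfloor .
$$
By Lemma~\ref{lem-model}(i), a given point is a corner of a $D_\pi$-frame with probability at most $2W2^{\ell-L}$. So $p(w,x)\le\mu(w)W2^{\ell-L}$, and $f_w$ takes its values in $[K]$. Tops and bottoms each carry half of the mass of $p$. Hence $\E f_t(x)\le2$ and $\E f_b(x)\le2$ for a random edge $tb$ and an independent uniform point $x$.

For a random genotype of the list, define
$$
N_1:=\frac1q\sum_{S\in\J}f_t(x_S)f_b(x_{\bar S}),\qquad N_2:=\frac1q\sum_{S\in\J}f_b(x_S)f_t(x_{\bar S}).
$$
The chosen pair appears in one of these sums, and $N_1,N_2\ge1$. Thus the product of its two ratios $p/r$ is at most $qN_1N_2$, and the equality case of~\eqref{eq-gibbs} gives
$$
H(p)\ge B-\tfrac12\log q-\tfrac12\E\log N_1-\tfrac12\E\log N_2 .
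$$
We show in four steps that $\E\log N_1\le8.5$. Since the constraints are involutions, the same proof applies to $N_2$ with tops and bottoms exchanged.

First, we pass to the ideal experiment. Let $F_w(x,\alpha)\in[1,K]$ be the mean of $\tilde f_w(x,\alpha)$. Apply Lemma~\ref{lem-model}(ii) with $D$ the product of $2^\ell$ copies of $\nu$, for which a $D$-frame is a uniform proper frame. This shows that
\begin{equation}
\label{eq-mean}
\E F_t(x,\alpha)\le2.1\qquad\text{and}\qquad\E F_b(x,\alpha)\le2.1
\end{equation}
when the edge, the uniform point $x$ and $\alpha\sim\nu$ are independent. Now apply the lemma to each edge, with $D=D_{\pi_{tb}}$, with $f_S=f_t$ for $S\in\J$, and with $f_S=f_b$ otherwise. Since $0\le\log N_1\le2\log K$, this costs at most $2\gamma_2\log K\le0.1$. By Jensen's inequality, the independent samples may then be replaced by their means:
$$
\E\log N_1\le0.1+\E\log\Big(\frac1q\sum_{S\in\J}F_t(x_S,\alpha_S)F_b(x_{\bar S},\alpha_{\bar S})\Big).
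$$
From here on the frame is uniform, and independent of the edge, of $Z$ and of the pattern.

Second, we replace $F_w$ by $G_w:=\min\{F_w,M\}$, whose bound does not depend on $R$. The sum involves $2q$ function values, and $\log(F_w/G_w)\le F_w/M$. By~\eqref{eq-mean}, the expected logarithm decreases by at most $2q\cdot2.1/M\le0.1$.

Third, we condition on the edge, on $Z$ and on the frame, and move the expectation over the pattern inside the logarithm, again by Jensen's inequality. For the given edge and for $y\in\{0,1\}^L$, let
$$
A(y):=\E[G_t(y,\alpha_S)\mid Z],\qquad A'(y):=\E[G_b(y,\alpha_{\bar S})\mid Z].
$$
These functions are at least $1$, and they depend neither on the frame nor on the choice of $S\in\J$. The conditional mean of the term indexed by $S$ is $A(x_S)A'(x_{\bar S})+C_S$, where $C_S$ is the conditional covariance of its two factors.

To bound $C_S$, fix the frame and $S$. Label each top $t$ by a random element of $\Lambda(G_t(x_S,\cdot)/M)$, and each bottom $b$ by a random element of $\Lambda(G_b(x_{\bar S},\cdot)/M)$, using any label if the set is empty. An edge for which the hypothesis of Lemma~\ref{lem-test} fails is satisfied with probability at least $1/\kappa^2$. In the {\sc No} case, the fraction of such edges is therefore at most $\kappa^2\delta$. Consequently $\E|C_S|\le M^2(\gamma_1+\kappa^2\delta)=0.05$. We have $\log(a+c)\le\log a+2|c|$ whenever $a\ge1$ and $a+c>0$, so dropping the covariances costs at most $0.1$.

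Fourth, we extend the sum to all $S\subseteq[\ell]$, and apply Lemma~\ref{lem-antipodal} for each edge and each $Z$. Since $1/q=2\cdot2^{-\ell}$, we obtain
\begin{align*}
\E\log N_1&\le0.3+\E\log\Big(\frac1q\sum_{S\subseteq[\ell]}A(x_S)A'(x_{\bar S})\Big)\\
&\le6.3+\E\log\E_yA(y)+\E\log\E_yA'(y)\\
&\le6.3+2\log2.1<8.5,
\end{align*}
where the last line uses Jensen's inequality and~\eqref{eq-mean}.
\end{proof}

The bounds in Claims~\ref{claim-yes} and~\ref{claim-no} differ by $\frac12\log q-8.5-\log5>k/2-11.9$. Both $B$ and the entropy of a given phasing can be computed to any fixed precision in polynomial time. An algorithm with additive error $k/2-12$ would thus distinguish the two cases of Lemma~\ref{lem-game}.
\end{proof}

Theorem~\ref{th-hard} says nothing about small $k$. There, hardness of the exact problem follows from a remark at the end of Section~2 of~\cite{CFJ-orient}: an orientation problem is NP-hard if its objective strictly improves whenever the sorted in-degree sequence is replaced by a different one that majorizes it.

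\begin{prop}
MINEP($k$) is NP-hard for every $k\ge3$.
\end{prop}

\begin{proof}
Given a graph $(V,E)$, create one site for each vertex and each edge. For $v\in V$, take $|E|$ copies of the genotype $\unit_v$. For each edge $e=uv$, take the genotype with a `$*$' at $u$, $v$ and $e$, and zeros elsewhere. In any resolution of this genotype, the haplotype with a $1$ at site $e$ occurs exactly once in the phasing. Its partner is $0$, $\unit_u+\unit_v$, $\unit_u$ or $\unit_v$. The first two words occur at most $|E|$ times, and the last two at least $2|E|$ times. By strict convexity of $x\log x$, an optimal phasing therefore uses $\unit_u$ or $\unit_v$.

Optimal phasings thus correspond to the orientations maximizing $\sum_vn_v\log n_v$, where $n_v$ is $2|E|$ plus the in-degree of $v$. By strict convexity again, the quoted remark applies to this objective.
\end{proof}

\section{Approximation}
\label{sec-approx}

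The biased orientations of~\cite{CFJ-orient} have a direct analogue for phasing when $k\ge1$. Let $\deg(h)$ be the number of genotypes containing $h$, counting twice those without a heterozygous site. Resolve each genotype by a pair maximizing $\deg(h)\deg(h')$. Every phasing satisfies $p_h\le\deg(h)/(2m)$, and the degrees sum to at most $2^km$. So~\eqref{eq-gibbs}, applied to $r_h:=\deg(h)/(2^km)$, shows that the entropy obtained is at most $\OPT+k-1$.

To halve the dependence on $k$, we replace the degrees by the solution of a convex program, and perturb that solution by heavy-tailed multipliers.

\begin{theorem}
\label{th-approx}
A deterministic algorithm finds, for every instance of MINEP($k$), a phasing of entropy at most $\OPT+k/2+3$, in time polynomial in $2^k$ and the input size.
\end{theorem}

Together with Theorem~\ref{th-hard}, this gives:

\begin{cor}
Assume the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. For every fixed $k$, the infimum of the additive errors achievable for MINEP($k$) in deterministic polynomial time lies between $k/2-12$ and $k/2+3$ bits.
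\end{cor}

\begin{proof}[Proof of Theorem~\ref{th-approx}]
Only the $n\le2^km$ haplotypes lying in some genotype matter. For a non-negative vector $r$ indexed by them, let
$$
\Phi(r):=-\frac1m\sum_g\log\sum_{\{h,h'\}\text{ resolving }g}\sqrt{r_hr_{h'}} .
$$
This function is convex, because the geometric mean is concave. By the equality case of~\eqref{eq-gibbs}, its minimum over probability vectors is at most $\OPT$. Requiring $r_h\ge1/(100n)$ for all $h$ raises the minimum by at most $\log(100/99)<0.02$, and makes the gradient polynomially bounded. By the ellipsoid method~\cite{GLS88}, we can thus compute a positive vector $r$, whose entries are squares of rationals, such that $\sum_hr_h\le1$ and $\Phi(r)\le\OPT+0.09$.

Let $s:=\lfloor k/2\rfloor$, so that each genotype has at most $4^s$ resolving pairs. Draw independent multipliers $\xi_h\in\{1,4,\dots,4^s\}$ with $\Pr[\xi_h\ge4^j]=2^{-j}$ for $0\le j\le s$. Then $\E\xi_h\le\frac32\,2^s$.

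For a genotype $g$, give each resolving pair $e=\{h,h'\}$ a weight $z_e$ proportional to $\sqrt{r_hr_{h'}}$, these weights summing to $1$. Put $\xi_e:=\min\{\xi_h,\xi_{h'}\}$, and resolve $g$ by a pair attaining
$$
M_g:=\max_ez_e\xi_e .
$$
Let $X:=\sum_hr_h\xi_h$ and $Y:=\frac1m\sum_g1/M_g$. Applying~\eqref{eq-gibbs} to the distribution $(r_h\xi_h/X)_h$, we find that this phasing satisfies
\begin{equation}
\label{eq-round}
H(p)\le\Phi(r)+\log X+\frac1m\sum_g\log\frac1{M_g}\le\Phi(r)+\log(XY).
\end{equation}

We claim that $\E[1/M_g]\le5$. If $g$ has no heterozygous site, then $M_g\ge1$. Otherwise its resolving pairs are disjoint, so the $\xi_e$ are independent, and $\Pr[\xi_e\ge4^j]=4^{-j}$ for $0\le j\le s$. It follows that $\Pr[\xi_e\le y]\le\exp(-1/(4y))$ for $0<y<4^s$. Let $0<t\le1$. The pairs with $z_e\le t/4^s$ have total weight at most $t$. Considering only the other pairs, we get
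$$
\Pr[M_g\le t]\le\prod_{e:\,z_e>t/4^s}\exp\Big(-\frac{z_e}{4t}\Big)\le\exp\Big(-\frac{1-t}{4t}\Big).
$$
Hence $\E[1/M_g]\le1+\int_1^\infty\exp(-(y-1)/4)\,dy=5$, as claimed.

The quantity $X/(\frac32\,2^s)+Y/5$ therefore has mean at most $2$. Its conditional mean given some of the multipliers can be computed exactly, since each $M_g$ remains a maximum of independent variables with at most $s+1$ values each. By the method of conditional expectations, we find multipliers for which the quantity is at most $2$. Then $XY\le7.5\cdot2^s$, and~\eqref{eq-round} gives
$$
H(p)\le\OPT+0.09+s+\log7.5<\OPT+k/2+3 ,
$$
as required.
\end{proof}

We close with the cases in which no error is needed.

\begin{prop}
The following can be solved exactly in polynomial time: MINEP($2$), minimum entropy orientation of bipartite graphs, and minimum entropy completion of partial haplotypes with at most one missing value each.
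\end{prop}

\begin{proof}
In MINEP($2$), only the genotypes with two heterozygous sites offer a choice. Such a genotype is a square, with one diagonal joining two words of even weight and the other joining two words of odd weight. Let $X$ be the set of members of the list that are squares resolved by their even diagonal, and let $E_h$ be the set of those that are squares containing $h$. The number of occurrences of $h$ is
$$
n_h=c_h+|E_h\cap X|\quad\text{if $h$ is even},\qquad n_h=c_h+|E_h\setminus X|\quad\text{if $h$ is odd},
$$
where $c_h$ is the contribution of the other genotypes. In both cases $-n_h\log n_h$ is a concave function of $|E_h\cap X|$. The entropy is thus a submodular function of $X$, and can be minimized in polynomial time~\cite{GLS88}.

Finite precision suffices here. Indeed, $\sum_hn_h\log n_h$ is the logarithm of an integer at most $(2m)^{2m}$. So we may round the increments of $x\log x$ down to polynomially many bits, which preserves convexity and creates no new optimal solution.

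For a bipartite graph, let $X$ be the set of edges directed toward the first color class. The in-degrees then have the form above, with $c_h=0$. Partial haplotypes with one missing value are edges of the hypercube, which is bipartite, and those with none contribute to the constants $c_h$.
\end{proof}

\end{document}
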